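# A Short Proof of the Oracle Inequality for $\ell_1$-Penalized Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the oracle inequality of Städler, Bühlmann and van de Geer for the $\ell_1$-penalized maximum likelihood estimator in high-dimensional finite mixture of regressions (FMR) models. Since the loss is non-convex, the empirical process must be controlled at all distances from the true parameter at once. We do this by subtracting a multiple of the $\ell_1$-distance and comparing the result with a linear process. After the subtraction, the supremum of the linear process is exactly zero outside an exponentially unlikely event, so Markov's inequality suffices. No entropy bound, chaining, peeling or concentration inequality for suprema is needed. The proof covers general Lipschitz log-likelihoods and gives a smaller constant. For mixture weights bounded away from zero, it also removes a factor $\log^3 n$ from the rate.

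## 1 Introduction

When a sample is drawn from several unobserved sub-populations, it is natural to fit a mixture of regressions, and when the number of covariates $p$ exceeds the sample size $n$, it is natural to add an $\ell_1$-penalty. Städler, Bühlmann and van de Geer (2010), henceforth SBG, proved that the resulting estimator has Kullback–Leibler loss of order $s\log^3 n\,\log(p\vee n)/n$, where $s$ is the number of non-zero coefficients. Their result consists of a deterministic inequality on an event $\mathcal T$ (their Theorems 3 and 4) and a lower bound for the probability of $\mathcal T$ (their Lemma 2 and Corollary 1). The difficulty lies in the second part. We give a self-contained proof of both parts, for the same estimator and the same event.

SBG treat $\mathcal T$ with an entropy bound for $\ell_1$-balls, symmetrization, chaining and the peeling device. Van de Geer (2013) replaces the entropy bound by a multivariate contraction theorem derived from the majorizing measure theorem. This reduces the tuning parameter to order $\sqrt{\log p/n}$, but still requires symmetrization, a concentration inequality for suprema, and peeling. Chi (2010) combines multivariate contraction with concentration for suprema, assuming Lipschitz derivatives and a parameter set of bounded $\ell_1$-diameter. Peeling can be avoided for convex losses (van de Geer, 2007), which excludes mixtures.

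The shortest route we can assemble from the literature inserts the vector contraction inequality of Maurer (2016) into the argument of Wegkamp (2007). One symmetrizes, contracts on each ball of a dyadic family, applies the bounded differences inequality to each supremum, and sums over the family.

Our proof removes the last two steps and merges the first two. Let $V$ be the centered log-likelihood ratio process and $D$ the distance to the true parameter $\vartheta_0$. We consider the single random variable $\sup_\vartheta\{V(\vartheta)-tD(\vartheta)\}$. Its mean does not decrease when $V$ is replaced by a suitable linear form $W^T(\vartheta-\vartheta_0)$. The new supremum vanishes unless $\|W\|_\infty$ exceeds a multiple of $t$. The mean is therefore already exponentially small, and no concentration around it is needed.

The comparison step adapts the proof of the contraction principle due to Meir and Zhang (2003) and Maurer (2016), whose induction already allows an additive term. Keeping a negative quadratic term inside a supremum is familiar from Lecué and Rigollet (2014), Liang et al. (2015) and Kanade et al. (2022). Our contribution is the observation that, with the $\ell_1$-distance in this role, a first moment bound replaces both concentration and peeling. The deterministic part is a condensed version of the usual Lasso argument, as in Bickel et al. (2009) and SBG.

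Section 2 describes the model. Section 3 develops the theory for general non-convex losses and then specializes it to FMR models. Section 4 contains two complements, and Section 5 a discussion. The complete proof of the oracle inequality is in Appendix A.

## 2 The FMR model and the $\ell_1$-penalized estimator

The covariates $x_1,\dots,x_n\in\mathbb R^p$ are fixed, and $n\ge3$. The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density
$$
\sum_{r=1}^k\pi_rf_r(y),\qquad f_r(y)=\frac{\rho_r}{\sqrt{2\pi}}\exp\Big(-\tfrac12(\rho_ry-g_r)^2\Big),\qquad g_r=x_i^T\phi_r. \tag{1}
$$
The parameter is $\vartheta=(\phi,\eta)$, where
$$
\phi=(\phi_1,\dots,\phi_k)\in\mathbb R^{kp},\qquad \eta=(\log\rho_1,\dots,\log\rho_k,\log\pi_1,\dots,\log\pi_{k-1}),
$$
and $\pi_k=1-\sum_{r<k}\pi_r$. The parameter space is any set
$$
\tilde\Theta\subset\Big\{\vartheta:\ \max_{i,r}|x_i^T\phi_r|\le K,\ \|\eta\|_\infty\le K,\ \pi_k>0\Big\} \tag{2}
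$$
containing the true value $\vartheta_0$. With $L_\vartheta(x_i,\cdot)$ denoting the log-density, the estimator is any global minimizer
$$
\hat\vartheta\in\arg\min_{\vartheta\in\tilde\Theta}\Big\{-\frac1n\sum_{i=1}^nL_\vartheta(x_i,Y_i)+\lambda\|\phi\|_1\Big\}. \tag{3}
$$

We take $K\ge1$ large enough that
$$
\max_{j\le p}\frac1n\sum_{i=1}^nx_{ij}^2\le K^2 \tag{4}
$$
and that $\pi_{0,k}\ge e^{-K}$. Enlarging $K$ preserves (2), so this only specifies what the constants depend on. Both dependencies are implicit in SBG: the scale of the covariates enters their entropy bound, and the last weight enters the score.

## 3 Theory for high-dimensional non-convex likelihoods

### 3.1 Setting and notation

Let $\{f_\psi:\psi\in\Psi\}$ be any family of densities with $\Psi\subset[-K,K]^d$ and $d=k+m$. Write $l_\psi=\log f_\psi$. Let $\tilde\Theta\subset\mathbb R^{kp}\times\mathbb R^m$ contain $\vartheta_0$, and suppose that
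$$
\psi_i(\vartheta)=(x_i^T\phi_1,\dots,x_i^T\phi_k,\eta)\in\Psi\qquad\text{for all } i \text{ and all }\vartheta\in\tilde\Theta.
$$
The $Y_i$ are independent with densities $f_{\psi_i(\vartheta_0)}$. The design satisfies (4) with $K\ge1$, and the estimator is (3) with $L_\vartheta(x_i,\cdot)=l_{\psi_i(\vartheta)}$. We put
$$
\Delta_i(\vartheta)=\psi_i(\vartheta)-\psi_i(\vartheta_0),\qquad D(\vartheta)=\|\phi-\phi_0\|_1+\|\eta-\eta_0\|_2.
$$
The excess risk and its average are
$$
\mathcal E(\psi|\psi')=\int f_{\psi'}\log\frac{f_{\psi'}}{f_\psi},\qquad \bar{\mathcal E}(\vartheta)=\frac1n\sum_{i=1}^n\mathcal E\big(\psi_i(\vartheta)\,|\,\psi_i(\vartheta_0)\big).
$$
The conditions below are numbered as in SBG.

#### 3.1.1 The margin

**Condition 1.** *On the convex hull of $\Psi$, the function $\psi\mapsto l_\psi(y)$ has continuous third partial derivatives bounded in absolute value by $G_3(y)$, and $\max_i\mathbb EG_3(Y_i)\le C_3$.*

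**Condition 2.** *For each $i$, at $\psi=\psi_i(\vartheta_0)$, the score $\nabla l_\psi(Y_i)$ has mean zero, and the Fisher information $-\mathbb E\nabla^2l_\psi(Y_i)$ has smallest eigenvalue at least $\Lambda_{\min}^2>0$.*

**Condition 3.** *For each $\varepsilon>0$ there is $\alpha_\varepsilon>0$ such that $\mathcal E(\psi|\psi_i(\vartheta_0))\ge\alpha_\varepsilon$ for all $i$ and all $\psi\in\Psi$ with $\|\psi-\psi_i(\vartheta_0)\|_2>\varepsilon$.*

These conditions serve only to provide a *margin constant*, that is, a number $c_0\ge1$ such that
$$
\frac1n\sum_{i=1}^n\|\Delta_i(\vartheta)\|_2^2\le c_0^2\,\bar{\mathcal E}(\vartheta)\qquad\text{for all }\vartheta\in\tilde\Theta. \tag{5}
$$

**Lemma 1.** *Under Conditions 1–3, inequality (5) holds with*
$$
c_0^2=\max\Big\{1,\ \frac4{\Lambda_{\min}^2},\ \frac{4dK^2}{\alpha_{\varepsilon_0}}\Big\},\qquad\varepsilon_0=\frac{3\Lambda_{\min}^2}{2d^{3/2}C_3}.
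$$

This is Lemma 1 of SBG, whose Taylor argument we recall in Appendix A.1. We have recomputed the constant, since the value printed there omits $C_3$. Our theorems hold for every margin constant.

#### 3.1.2 The empirical process

Define
$$
V(\vartheta)=\frac1n\sum_{i=1}^n\Big\{(L_\vartheta-L_{\vartheta_0})(x_i,Y_i)-\mathbb E(L_\vartheta-L_{\vartheta_0})(x_i,Y_i)\Big\}.
$$
For $T\ge1$ and $\lambda_0>0$, the event considered by SBG is
$$
\mathcal T=\big\{|V(\vartheta)|\le T\lambda_0\,(D(\vartheta)\vee\lambda_0)\ \text{ for all }\vartheta\in\tilde\Theta\big\}.
$$

### 3.2 Oracle inequality for general losses

Let $S=\{(r,j):\phi_{0,r,j}\neq0\}$, $s=|S|\ge1$ and $\Sigma_n=n^{-1}\sum_ix_ix_i^T$.

**Condition 4** (Restricted eigenvalue). *For some $\kappa\ge1$, every $\phi\in\mathbb R^{kp}$ with $\|\phi_{S^c}\|_1\le6\|\phi_S\|_1$ satisfies $\|\phi_S\|_2^2\le\kappa^2\sum_r\phi_r^T\Sigma_n\phi_r$.*

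**Theorem 1** (General oracle inequality). *Assume Condition 4, and let $c_0$ be a margin constant, for instance that of Lemma 1. If $\lambda\ge2T\lambda_0$, then on $\mathcal T$,*
$$
\bar{\mathcal E}(\hat\vartheta)+2(\lambda-T\lambda_0)\|\hat\phi_{S^c}\|_1\le3(\lambda+T\lambda_0)^2c_0^2\kappa^2s. \tag{6}
$$

See Appendix A.2 for the proof. This is Theorem 3 of SBG, with 3 in place of 8.

### 3.3 The probability of $\mathcal T$

**Condition 5.** *There is a function $G$ with $\mathbb EG(Y_i)<\infty$ for all $i$, such that*
$$
|l_\psi(y)-l_{\psi'}(y)|\le G(y)\|\psi-\psi'\|_1\qquad\text{for all }\psi,\psi'\in\Psi\text{ and all }y.
$$

This is the form in which SBG use their bound on the score. The next lemma passes from such a Lipschitz process to a linear one, leaving an arbitrary deterministic term $b$ unchanged.

**Lemma 2** (Comparison). *Let $\Theta$ be a finite set, $b:\Theta\to\mathbb R$ and $u_i:\Theta\to\mathbb R^d$. Let $(Y_i,\xi_i)$, $i\le n$, be independent pairs, where $\xi_i\in\mathbb R^d$ is integrable and has the same law as $-\xi_i$. Suppose that the variables $h_i(\vartheta,Y_i)$ are integrable and that, for all $\vartheta,\vartheta'\in\Theta$,*
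$$
h_i(\vartheta,Y_i)-h_i(\vartheta',Y_i)\le\tfrac12\,\mathbb E\Big[\big|\xi_i^T(u_i(\vartheta)-u_i(\vartheta'))\big|\ \Big|\ Y_i\Big]. \tag{7}
$$
*Then*
$$
\mathbb E\max_\vartheta\Big\{b(\vartheta)+\sum_i\big(h_i(\vartheta,Y_i)-\mathbb Eh_i(\vartheta,Y_i)\big)\Big\}\le\mathbb E\max_\vartheta\Big\{b(\vartheta)+\sum_i\xi_i^Tu_i(\vartheta)\Big\}.
$$

Taking for $b$ a negative multiple of $D$ gives the main estimate. For a truncation level $M>0$, let
$$
\bar F=\frac1n\sum_{i=1}^n\Big(G(Y_i)1\{G(Y_i)>M\}+\mathbb E\big[G(Y_i)1\{G(Y_i)>M\}\big]\Big).
$$

**Lemma 3.** *Under Condition 5, for all $M>0$, $\lambda_0>0$ and $T\ge1$,*
$$
\mathbb P(\mathcal T^c)\le\frac{64d^2KMp}{T\lambda_0^2}\exp\Big(-\frac{nT^2\lambda_0^2}{128d^3K^2M^2}\Big)+\mathbb P\Big(\bar F>\frac{T\lambda_0^2}{4dK}\Big). \tag{8}
$$

The two lemmas are proved in Appendices A.3 and A.4.

To compare with SBG, take their choice $\lambda_0=M\log n\sqrt{\log(p\vee n)/n}$, with $M\ge1$ and $T^2\ge512d^3K^2$. Then $Mp/(T\lambda_0^2)\le(p\vee n)^2$, and half of the exponent absorbs this factor. The first term of (8) is thus at most
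$$
64d^2K\exp\Big(-\frac{T^2\log^2n\,\log(p\vee n)}{256d^3K^2}\Big).
$$
This recovers their Lemma 2, up to the numerical factor 4 in the threshold for $\bar F$. The same calculation shows that the factor $\log n$ in $\lambda_0$ may be dropped, together with $\log^2n$ in the exponent.

### 3.4 Oracle inequality for FMR models

**Theorem 2** (Oracle inequality for FMR models). *Consider the model and estimator of Section 2. There is a constant $c_1$, depending only on $k$ and $K$, such that*
$$
\mathbb P(\mathcal T)\ge1-\frac1n\qquad\text{whenever }T\ge1\text{ and }\lambda_0\ge c_1\sqrt{\frac{\log^3n\,\log(p\vee n)}n}.
$$
*If Condition 4 holds and $\lambda\ge2T\lambda_0$, then (6) holds on $\mathcal T$ for every margin constant $c_0$.*

The proof is in Appendix A.5. The statement contains Theorem 4 and Corollary 1 of SBG, whose failure probability has an exponential term in addition to $1/n$. With $T=1$ and the smallest admissible $\lambda_0$ and $\lambda$, the excess risk is of order $c_0^2\kappa^2s\log^3n\,\log(p\vee n)/n$. The estimated coefficients outside $S$ have total size of order $c_0^2\kappa^2s\lambda_0$.

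## 4 Complements for FMR models

Neither result in this section is needed for Theorem 2. Both are proved in Appendix B.

### 4.1 Existence of a margin constant

The constant $c_0$ in the theorem of SBG is defined through Conditions 1–3, and their Proposition 3 states that FMR models always meet these conditions. This needs a qualification. Condition 2 fails if two true components coincide at a design point. Condition 3 fails if $\Psi$ contains a different labelling of a true mixture. In these cases their $c_0$ is undefined. Theorem 2 applies whenever it is defined, and the following criterion shows that it is enough to exclude these two obstructions.

**Proposition 1.** *In the setting of Section 2, suppose that for some $\delta>0$ and every $i$:*

*(a) the $k$ points $(x_i^T\phi_{0,r},\log\rho_{0,r})$ have mutual distances at least $\delta$;*

*(b) every $\psi_i(\vartheta)$ with $\vartheta\in\tilde\Theta$ has distance at least $\delta$ from every vector obtained from $\psi_i(\vartheta_0)$ by a non-trivial permutation of the mixture components.*

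*Then there is a margin constant depending only on $k$, $K$ and $\delta$.*

For example, (a) and (b) hold if $\tilde\Theta$ imposes $\rho_1\le\dots\le\rho_k$ and the true values $\log\rho_{0,r}$ are at least $2\delta$ apart.

### 4.2 Removing the extra logarithms

In (2), only the first $k-1$ weights are bounded from below. If the last one is too, truncation is unnecessary.

**Proposition 2.** *If $\pi_k\ge e^{-K}$ throughout $\tilde\Theta$, then Theorem 2 holds for all $\lambda_0\ge c_2\sqrt{\log(p\vee n)/n}$, where $c_2$ depends only on $k$ and $K$.*

The excess risk is then of order $c_0^2\kappa^2s\log(p\vee n)/n$. For $p\ge n$, the tuning parameter has the order that van de Geer (2013) obtained by generic chaining.

## 5 Discussion

In the linear model, the analysis of the Lasso rests on one event: the penalty level exceeds the largest correlation between the noise and a covariate. Lemma 2 reduces the non-convex problem to an event of the same kind, with artificial noise. Markov's inequality costs a factor polynomial in $n$, which is harmless because $\lambda_0$ already contains $\sqrt{\log(p\vee n)}$.

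As in SBG, the results concern a global minimizer over a set on which the linear predictors are bounded. They do not cover an arbitrary local optimum returned by an EM algorithm.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $i$ and $\psi\in\Psi$, and put $z=\|\psi-\psi_i(\vartheta_0)\|_2$. If $z\le\varepsilon_0$, Taylor's formula and Conditions 1 and 2 give
$$
\mathcal E(\psi|\psi_i(\vartheta_0))\ge\tfrac12\Lambda_{\min}^2z^2-\tfrac16d^{3/2}C_3z^3\ge\tfrac14\Lambda_{\min}^2z^2.
$$
If $z>\varepsilon_0$, Condition 3 gives $\mathcal E(\psi|\psi_i(\vartheta_0))\ge\alpha_{\varepsilon_0}\ge\alpha_{\varepsilon_0}z^2/(4dK^2)$. Take $\psi=\psi_i(\vartheta)$ and average over $i$. $\square$

### A.2 Proof of Theorem 1

Write
$$
t=T\lambda_0,\quad R=\bar{\mathcal E}(\hat\vartheta)^{1/2},\quad a=\|(\hat\phi-\phi_0)_S\|_1,\quad b=\|\hat\phi_{S^c}\|_1,\quad Q=(\lambda+t)c_0\kappa\sqrt s.
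$$
Comparing the criterion (3) at $\hat\vartheta$ and $\vartheta_0$ gives $R^2\le V(\hat\vartheta)+\lambda(a-b)$. By (5), $\|\hat\eta-\eta_0\|_2\le c_0R$. Also $\lambda_0\le t\le tc_0\le Q/3$. Hence, on $\mathcal T$,
$$
R^2+(\lambda-t)b\le(\lambda+t)a+t\|\hat\eta-\eta_0\|_2+t\lambda_0\le(\lambda+t)a+\tfrac13QR+\tfrac19Q^2.
$$
If $b\le6a$, Condition 4 and (5) give $a\le\sqrt s\,\kappa c_0R$, so $(\lambda+t)a\le QR$. If $b>6a$, then $(\lambda+t)a\le(\lambda-t)b/2$, because $\lambda+t\le3(\lambda-t)$. In either case,
$$
R^2+\tfrac12(\lambda-t)b\le\tfrac43QR+\tfrac19Q^2.
$$
Multiply by 4, subtract $3R^2$, and maximize the right-hand side over $R$:
$$
R^2+2(\lambda-t)b\le\tfrac{16}3QR-3R^2+\tfrac49Q^2\le\tfrac{76}{27}Q^2\le3Q^2.\qquad\square
$$

### A.3 Proof of Lemma 2

First let $n=1$ and drop the index $i$. Let $Y'$ be a copy of $Y$ independent of $(Y,\xi)$. Let $\tau=\tau(Y)$ attain the maximum on the left-hand side, with ties broken by a fixed order, and put $\tau'=\tau(Y')$. Since $\tau$ is independent of $Y'$, the left-hand side equals
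$$
\mathbb E\big[b(\tau)+h(\tau,Y)-h(\tau,Y')\big].
$$
Exchanging $Y$ and $Y'$ shows that $\mathbb Eb(\tau)=\mathbb Eb(\tau')$ and $\mathbb Eh(\tau,Y')=\mathbb Eh(\tau',Y)$. So the left-hand side also equals
$$
\begin{aligned}
\mathbb E\Big[\frac{b(\tau)+b(\tau')}2+h(\tau,Y)-h(\tau',Y)\Big]
&\le\tfrac12\mathbb E\Big[b(\tau)+b(\tau')+\big|\xi^T(u(\tau)-u(\tau'))\big|\Big]\\
&\le\tfrac12\mathbb E\max_\vartheta\{b+\xi^Tu\}+\tfrac12\mathbb E\max_\vartheta\{b-\xi^Tu\}.
\end{aligned}
$$
The first inequality is (7), applied conditionally on $(Y,Y')$. The second holds pointwise, whichever sign the term inside the absolute value has. The last two expectations agree by the symmetry of $\xi$, which proves the case $n=1$.

For general $n$, replace the summands one at a time. At step $i$, condition on all pairs except $(Y_i,\xi_i)$, absorb the other summands into $b$, and apply the case $n=1$. $\square$

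### A.4 Proof of Lemma 3

Put $t=T\lambda_0$, and define
$$
h_i(\vartheta,y)=\frac1n(L_\vartheta-L_{\vartheta_0})(x_i,y)\,1\{G(y)\le M\},\qquad U(\vartheta)=\sum_i\big(h_i(\vartheta,Y_i)-\mathbb Eh_i(\vartheta,Y_i)\big),
$$
$$
Z_\pm=\sup_{\vartheta\in\tilde\Theta}\Big\{\pm U(\vartheta)-\frac t4D(\vartheta)\Big\}.
$$
Taking $\vartheta=\vartheta_0$ shows that $Z_\pm\ge0$.

*Reduction to a mean.* Since $\|\Delta_i\|_1\le2dK$, Condition 5 gives $|V-U|\le2dK\bar F$. Suppose that $\mathcal T$ fails and $\bar F\le t\lambda_0/(4dK)$. Then, at some $\vartheta$,
$$
|U|>t(D\vee\lambda_0)-\frac{t\lambda_0}2\ge\frac t4(D+\lambda_0),
$$
and hence $Z_++Z_->t\lambda_0/4$. By Markov's inequality,
$$
\mathbb P(\mathcal T^c)\le\frac4{t\lambda_0}\,\mathbb E(Z_++Z_-)+\mathbb P\Big(\bar F>\frac{t\lambda_0}{4dK}\Big). \tag{9}
$$

*Comparison.* Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Take $\xi_1,\dots,\xi_n$ uniformly distributed on the $2d$ vectors $\pm2dMe_q$, independently of each other and of the data. Then $\mathbb E|\xi_i^Tz|=2M\|z\|_1$ for all $z\in\mathbb R^d$. So (7) holds for both $h_i$ and $-h_i$, with $u_i=\Delta_i/n$. Moreover,
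$$
\frac1n\sum_i\xi_i^T\Delta_i(\vartheta)=W^T(\vartheta-\vartheta_0), \tag{10}
$$
where $W\in\mathbb R^{kp+m}$ has coordinates $n^{-1}\sum_i\xi_{i,r}x_{ij}$ for $r\le k$, $j\le p$, and $n^{-1}\sum_i\xi_{i,q}$ for $k<q\le d$. Lemma 2 with $b=-tD/4$ yields
$$
\mathbb EZ_\pm\le\mathbb E\sup_{\vartheta\in\tilde\Theta}\Big\{W^T(\vartheta-\vartheta_0)-\frac t4D(\vartheta)\Big\}. \tag{11}
$$
Here the lemma is applied to finite sets that contain $\vartheta_0$ and increase to a dense subset of $\tilde\Theta$. Continuity in $\vartheta$ and monotone convergence then give (11).

*The linear process.* Since $\|\vartheta-\vartheta_0\|_1\le\sqrt d\,D(\vartheta)$, the supremum in (11) is zero whenever $\|W\|_\infty\le t/(4\sqrt d)$. It never exceeds $4dKM$, by (10) and $\|\Delta_i\|_\infty\le2K$. Thus
$$
\mathbb EZ_\pm\le4dKM\;\mathbb P\Big(\|W\|_\infty>\frac t{4\sqrt d}\Big). \tag{12}
$$
Hoeffding's (1963) inequality states that independent centered variables with $|\zeta_i|\le a_i$ satisfy
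$$
\mathbb P\Big(\Big|\sum_i\zeta_i\Big|>z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_ia_i^2}\Big).
$$
By (4), each of the $kp+m\le dp$ coordinates of $W$ is such a sum, with $\sum_ia_i^2\le4d^2M^2K^2/n$. Therefore
$$
\mathbb P\Big(\|W\|_\infty>\frac t{4\sqrt d}\Big)\le2dp\exp\Big(-\frac{nt^2}{128d^3K^2M^2}\Big).
$$
Together with (12) and (9), this gives (8). $\square$

### A.5 Proof of Theorem 2

The second assertion is Theorem 1. For the first, we find an envelope $G$ and apply Lemma 3. Constants $C,C_1,C_2\ge1$ depend only on $k$ and $K$, and $C$ may change from line to line.

*The envelope.* Put $B(y)=e^K|y|+K$ and $w_r=\pi_rf_r/\sum_{r'}\pi_{r'}f_{r'}\in[0,1]$. The log-density $l$ satisfies
$$
\Big|\frac{\partial l}{\partial g_r}\Big|=w_r|\rho_ry-g_r|\le B,\qquad\Big|\frac{\partial l}{\partial\log\rho_r}\Big|=w_r\big|1-\rho_ry(\rho_ry-g_r)\big|\le1+B^2. \tag{13}
$$
(SBG use $B$ as envelope, but the second of these derivatives is quadratic in $y$.)

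Because (2) allows $\pi_k$ to be arbitrarily small, we give this weight its own coordinate $v=(1-\log\pi_k)^{-1/2}\in(0,1]$. Regard
$$
l=\log\Big(\sum_{r<k}\pi_rf_r+e^{1-v^{-2}}f_k\Big)
$$
as a function of $3k$ free coordinates $(g,\eta,v)$ on the box $[-K,K]^{2k}\times[-K,0]^{k-1}\times(0,1]$. Then (13) still holds, and $\partial l/\partial\log\pi_r=w_r$ for $r<k$.

For $k=1$, the coordinate $v$ is constant on $\tilde\Theta$ and can be ignored. For $k\ge2$, we have $w_k\le\pi_kf_k/(\pi_1f_1)\le e^{H-v^{-2}}$, where $H=1+3K+B^2/2$. Since $z^{3/2}e^{-z}$ decreases for $z\ge3/2$,
$$
0\le\frac{\partial l}{\partial v}=2v^{-3}w_k\le2v^{-3}\min\{1,e^{H-v^{-2}}\}\le2H^{3/2}.
$$
So the model with nuisance parameter $(\eta,v)$ satisfies Condition 5 with $d=3k$ and $G=2H^{3/2}$.

Let $D'$ be the distance $D$ in this parameterization. As a function of $\pi_k$, the coordinate $v$ is bounded on $(0,1]$ and Lipschitz on $[e^{-K}/2,1]$. Since $\pi_{0,k}\ge e^{-K}$, it follows that
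$$
|v-v_0|\le C|\pi_k-\pi_{0,k}|\le C\|\eta-\eta_0\|_1.
$$
Hence $D'\le C_1D$.

*The probability.* Each $Y_i$ is a mixture of normal laws with absolute means at most $Ke^K$ and standard deviations at most $e^K$. Thus $\mathbb E\exp(H(Y_i)/C)\le C$, and consequently
$$
\mathbb E\big[G(Y_i)1\{H(Y_i)>z\}\big]\le Ce^{-z/C}\qquad\text{for all }z>0.
$$
With $M=2(C_2\log n)^{3/2}$ and $C_2$ large enough, we get $\mathbb E\bar F\le n^{-2}$.

Apply Lemma 3 in the new parameterization, with $T=1$ and with $\lambda_0$ replaced by
$$
\lambda_0'=AM\sqrt{\log(p\vee n)/n},\qquad A^2=512d^3K^2.
$$
The first term of (8) is at most $pn(p\vee n)^{-4}/8\le1/(2n)$. By Markov's inequality, the second is at most $4dK/(A^2n)\le1/(2n)$. So, with probability at least $1-1/n$,
$$
|V(\vartheta)|\le\lambda_0'\big(C_1D(\vartheta)\vee\lambda_0'\big)\qquad\text{for all }\vartheta\in\tilde\Theta.
$$
This implies $\mathcal T$ for all $T\ge1$ and $\lambda_0\ge C_1\lambda_0'$. $\square$

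## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 1

We use a compactness argument of the kind found in Chen (1995) and Ho and Nguyen (2016). It rests on the following fact. If the normal densities $f_r$ in (1) have distinct parameters $(g_r,\rho_r)$, and $\sum_rP_rf_r\equiv0$ for polynomials $P_r$, then all $P_r$ vanish. Otherwise, among the indices with $P_r\ne0$, choose the smallest $\rho_r$ and then the largest $g_r$. Dividing by this $f_r$ and letting $y\to\infty$ gives $P_r(y)\to0$, a contradiction.

Suppose that no margin constant works for all models with the given $k,K,\delta$. Then there are pairs $\psi_\nu\ne\psi_{0,\nu}$, obeying the bounds of Section 2 as well as (a) and (b), such that
$$
\mathcal E(\psi_\nu|\psi_{0,\nu})\big/\|\psi_\nu-\psi_{0,\nu}\|_2^2\to0.
$$
Along a subsequence, $\psi_\nu\to\psi$, $\psi_{0,\nu}\to\psi_0$, and the normalized differences converge to a unit vector $z$. The limit $\psi$ may have $\pi_k=0$. All weights of $\psi_0$ are at least $e^{-K}$, and (a) and (b) pass to the limit.

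The functions $(f_{\psi_\nu}-f_{\psi_{0,\nu}})/\|\psi_\nu-\psi_{0,\nu}\|_2$ converge pointwise to a continuous function. This limit is zero, by Fatou's lemma and Pinsker's inequality $(\int|f_\psi-f_{\psi'}|)^2\le2\mathcal E(\psi|\psi')$.

If $\psi\ne\psi_0$, it follows that $f_\psi=f_{\psi_0}$. By the fact above, the two mixing distributions agree. That of $\psi_0$ has $k$ distinct atoms, so $\psi$ is a non-trivial relabelling of $\psi_0$, contrary to (b).

If $\psi=\psi_0$, the derivative of $f_\psi$ in direction $z$ vanishes. Denoting this derivative by a dot, we obtain
$$
\sum_r\Big[\dot\pi_r+\pi_r\dot g_r(\rho_ry-g_r)+\pi_r\frac{\dot\rho_r}{\rho_r}\big(1-\rho_ry(\rho_ry-g_r)\big)\Big]f_r(y)\equiv0.
$$
Each bracket must be the zero polynomial. Its coefficients of $y^2$, $y$ and $1$ give in turn $\dot\rho_r=0$, $\dot g_r=0$ and $\dot\pi_r=0$. Thus $z=0$, a contradiction. $\square$

### B.2 Proof of Proposition 2

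We use the original coordinates $(g,\eta)$. The subset of $[-K,K]^d$ on which $\pi_k\ge e^{-K}$ is convex, and on it
$$
|\partial l/\partial\log\pi_r|=|w_r-\pi_rw_k/\pi_k|\le e^K.
$$
Together with (13), this bounds the $q$th partial derivative of $l$ by $G_q=B$ for $q\le k$, and by $G_q=e^K+B^2$ for $q>k$.

The event $\mathcal T$ increases with $T$ and $\lambda_0$, so we may take $T=1$ and $\lambda_0=c_2\sqrt{\log(p\vee n)/n}$. Repeat Appendix A.4 without truncation, so that $U=V$ and $\bar F$ is absent. Given $Y_i$, let $\xi_i$ be uniform on the $2d$ vectors $\pm2dG_q(Y_i)e_q$. Then
$$
\mathbb E\big[|\xi_i^Tz|\,\big|\,Y_i\big]=2\sum_qG_q(Y_i)|z_q|,
$$
so (7) and (11) hold. The linear form (10) is at most $2Kn^{-1}\sum_i\|\xi_i\|_1$, whose second moment is bounded in terms of $k$ and $K$. By (9), (11) and the Cauchy–Schwarz inequality,
$$
\mathbb P(\mathcal T^c)\le\frac C{\lambda_0^2}\,\mathbb P\Big(\|W\|_\infty>\frac{\lambda_0}{4\sqrt d}\Big)^{1/2}. \tag{14}
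$$

Choose $\sigma=\sigma(k,K)\ge1$ such that $\mathbb E\exp(\xi_{i,q}^2/\sigma^2)\le2$ for $q\le k$, and $\mathbb E\exp(|\xi_{i,q}|/\sigma)\le2$ for $q>k$. Then
$$
\mathbb Ee^{u\xi_{i,q}}=\mathbb E\cosh(u\xi_{i,q})\le e^{\sigma^2u^2}
$$
for all $u$ when $q\le k$, and for $|u|\le1/\sigma$ when $q>k$. In the first case this follows by expanding the series and using $\mathbb E\xi_{i,q}^{2j}\le j!\,\sigma^{2j}$. In the second it follows from $\cosh(u\xi)-1\le\sigma^2u^2(\cosh(\xi/\sigma)-1)$.

Set $c_2=4\sqrt d\,\sigma A$ with $A\ge1+K^2$. By (4) and the exponential Markov inequality, a coordinate of $W$ exceeds $z=\lambda_0/(4\sqrt d)$ in absolute value with probability at most $2\exp(nK^2\sigma^2u^2-nuz)$, for any admissible $u>0$. Take $\sigma u=\sqrt{\log(p\vee n)/n}$ for the first $kp$ coordinates, and $\sigma u=\sqrt{\log n/n}\le1$ for the others. This gives
$$
\mathbb P(\|W\|_\infty>z)\le2kp\,(p\vee n)^{K^2-A}+2m\,n^{K^2-A}\le2d\,n^{1+K^2-A}.
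$$
Since $\lambda_0^{-2}\le n$ and $n\ge3$, the bound (14) is at most $1/n$ once $A=A(k,K)$ is large enough. $\square$
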